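\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sF}{\mathfrak{F}}
\newcommand{\df}{\doteq}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\QED}{\quad$\bullet$}

\begin{document}

\title{Perturbed Learning Automata with Rare Trembles: Mean Dynamics and Approximate Pure Nash Equilibria in Large Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Perturbed Learning Automata in Large Games}
\institute{}
\maketitle

\begin{abstract}
Perturbed learning automata with constant step-size are known to concentrate on pure strategy profiles as trembles become rare. This paper determines how they move among these profiles when the number of agents is arbitrarily large. Suppose that utilities lie in a fixed positive range, the total influence exerted on and by each agent is bounded, the step-size is small, and the tremble rate is at most a fixed power of the step-size. Then an agent with utility $u$ who trembles to an action with utility $v$ adopts it with approximately the survival probability of a Poisson branching process of mean $v/u$. The error bound, averaged over agents, does not depend on their number. On the time scale of the trembles, large populations therefore follow a pairwise-comparison dynamic rather than the replicator dynamic.

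We use this to prove convergence in monotone games, which need not have a potential or be weakly acyclic. Payoffs are made positive by exponentiation or, if they are observed with bounded unbiased noise, by adding a large constant. With suitable parameters and from any initial state, the expected average regret of the current pure profile falls to $\delta+O(m\sigma)$ and stays there. Here $m$ is the number of actions and $\sigma$ measures the influence of one agent; it is $O(n^{-1/2})$ in smooth population games with $n$ agents. The time is polynomial, of high degree, in $1/\delta$, $m$ and two bounds on total influence, and is otherwise independent of $n$. The linear dependence on $\sigma$ is optimal.
\end{abstract}

\section{Introduction}\label{sec:Introduction}

A learning automaton keeps a probability vector over its actions and, after each round, shifts it toward the action just played by an amount proportional to the reward \cite{Narendra89}. It observes nothing about the other agents. This makes it attractive for distributed systems with many participants, and raises the question of the games in which such automata reach a Nash equilibrium.

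The usual analysis replaces the automata by the replicator equation \cite{Sastry94,BorgersSarin97}, and is most successful when the game has a potential. Chasparis \cite{Chasparis17} proposed a way around this restriction. He kept the step-size $\epsilon$ constant, let each agent tremble with probability $\lambda$, and showed that in every game with positive utilities the invariant measure concentrates on pure strategy profiles as $\lambda\to0$. That theorem does not identify the profiles which carry the mass. It also fixes the number of agents first, so that each tremble is resolved before the next one occurs anywhere in the system. In a large system with a given $\lambda$, many trembles are unresolved at every moment.

Concentration on pure profiles may also look like a defect. In competitive games, such as zero-sum games, there may be no pure equilibrium at all. We show that when each agent has a small influence on the others, the same mechanism brings play close to equilibrium.

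The paper has three results. All of them concern a small step-size and rare trembles, $\lambda\le\epsilon^{14}$. First, in every positive-utility game the action profile behaves as a better-reply process with explicit rates. The error depends on the range of the utilities and on a bound for total influence, but not on the number of agents (Theorem~\ref{Th:Reduction}). Second, in Lipschitz population games started from pure strategies, the action frequencies follow a pairwise-comparison dynamic on the time scale $1/\lambda$. When a large constant is added to the payoffs, this becomes the Smith dynamic after a change of speed (Theorem~\ref{Th:Mean}). Third, \emph{in monotone or nearly monotone games with small individual influence, automata reinforced by exponentiated or shifted payoffs reach and maintain pure profiles of small expected average regret, in a time that does not grow with the number of agents as long as total influence stays bounded} (Theorem~\ref{Th:Monotone}). This covers zero-sum network games of large degree and smooth contractive population games.

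Section~\ref{sec:RL} presents the dynamics and related work. Section~\ref{sec:Analysis} states and discusses the results, and Section~\ref{sec:Derivation} proves them. Section~\ref{sec:Conclusions} concludes.

\medskip
{\bf Notation:}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the $\ell_1$ norm, and $g^+\df\max\{g,0\}$.
\item $\Delta(m)$ is the set of probability vectors in $\mathbb{R}^m$, and $e_a$ is its vertex for action $a$.
\item Inequalities between vectors hold entry by entry.
\item Unless stated otherwise, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on the bound $U$ of Property~\ref{P:Positive}. They may change from line to line.
\end{itemize}

\section{Reinforcement Learning}\label{sec:RL}

\subsection{Terminology}

The agents form the set $\cI=\{1,\dots,n\}$. Agent $i$ has an action set $\cA_i$ of size $m_i$, where $2\le m_i\le m$, and a utility function $u_i$ on $\cA\df\cA_1\times\dots\times\cA_n$. The profile $(b,\alpha_{-i})$ is obtained from $\alpha$ by giving agent $i$ the action $b$. Similarly, in $(a,b,\alpha_{-ij})$ agent $i$ plays $a$ and agent $j$ plays $b$.

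\begin{property}[Positive utilities]\label{P:Positive}
For all $i$ and $\alpha$, $1\le u_i(\alpha)\le U$.
\end{property}

Any finite game with positive utilities takes this form after a rescaling, which can be absorbed in the step-size.

\subsection{Reinforcement-learning algorithm}\label{sec:Algorithm}

Table~\ref{Tb:PLA} gives the algorithm of \cite{Chasparis17}, with the addition of measurement noise. For each profile $\alpha$, let $\nu_\alpha$ be a probability law on $[1,U]^n$ with mean $(u_1(\alpha),\dots,u_n(\alpha))$. Its coordinates may be dependent. Measurements are \emph{exact} if every $\nu_\alpha$ is a point mass, which is the setting of \cite{Chasparis17}.

\begin{table}[t]
\fbox{\begin{minipage}{0.96\textwidth}
Agent $i$ holds a strategy $x_i(t)\in\Delta(m_i)$. Round $t+1$ has three steps.
\begin{enumerate}
\item (\textbf{\emph{action update}}) Independently of the others, agent $i$ \emph{trembles} with probability $\lambda>0$ and draws $\alpha_i(t+1)$ uniformly from $\cA_i$. Otherwise it draws $\alpha_i(t+1)$ from $x_i(t)$.
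\item (\textbf{\emph{evaluation}}) A vector $\hat u(t+1)$ is drawn from $\nu_{\alpha(t+1)}$. Agent $i$ sees its own entry.
\item (\textbf{\emph{strategy update}}) With a constant step-size $\epsilon>0$,
\[
x_i(t+1)=x_i(t)+\epsilon\,\hat u_i(t+1)\,\big[e_{\alpha_i(t+1)}-x_i(t)\big].
\]
\end{enumerate}
\end{minipage}}
\smallskip
\caption{Perturbed learning automata.}\label{Tb:PLA}
\end{table}

A game with payoffs $f_i:\cA\to[0,1]$ has to be given positive utilities before the algorithm is applied. We consider two schemes. Both preserve the pure Nash equilibria, and both allow $U=3$.
\begin{itemize}
\item[(E)] \emph{Exact payoffs.} Agent $i$ uses $\hat u_i=u_i(\alpha)=e^{f_i(\alpha)}$.
\item[(N)] \emph{Noisy payoffs.} Agent $i$ observes a reward $r_i\in[0,1]$ with mean $f_i(\alpha)$ and uses $\hat u_i=1+\beta r_i$, for a small $\beta>0$. The joint law of the rewards may depend on $\alpha$ in any way.
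\end{itemize}
Up to scale, scheme (N) adds the constant $1/\beta$ to each reward. It permits binary rewards.

\subsection{Related work}

\subsubsection*{Learning automata}

The connection with the replicator equation is developed in \cite{Sastry94,BorgersSarin97}, and in \cite{Lahkar13} for populations of unperturbed learners. Trembles were introduced into this scheme in \cite{ChasparisShamma12}, and the global results of \cite{CSR15} use a potential. The constant step-size analysis of \cite{Chasparis17} was continued in \cite{Chasparis19}, with an application to coordination games. An aspiration-based variant is studied in weakly acyclic games in \cite{Chasparis25}. These last three papers take $\lambda\to0$ in a fixed game. Our proofs do not use their transition estimates.

Bauer et al.\ \cite{Bauer24} study the opposite regime for a related rule. There the mutation strength is fixed and the step-size vanishes, so that strategies stay mixed and follow a replicator--mutator equation.

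\subsubsection*{Evolutionary dynamics}

The Smith dynamic originates in \cite{Smith84}. Hofbauer and Sandholm \cite{HS09} proved its convergence, and that of a family of pairwise-comparison dynamics, in stable (or contractive) population games. Our Lyapunov function is a finite-agent version of theirs. In the usual derivation of these dynamics, a revising agent is told the payoff of an alternative action \cite{Sandholm10}. The automata have no such information and make no comparison.

Rare-mutation reductions for imitation in a fixed population appear in \cite{FudenbergImhof06}. The use of a branching process for the fate of a favorable mutant is classical in genetics \cite{Haldane27}. Exponential test functions for absorption probabilities of linear learning models go back to Norman \cite{Norman68}.

\subsubsection*{Payoff-based learning}

Other algorithms are known to converge under bandit feedback in monotone games with continuous actions \cite{Bravo18,Tatarenko19} and in zero-sum polymatrix games \cite{Faizal24}. They use gradient estimates, regularization or smoothed best replies.

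The closest result for many agents is that of Yardim, Cayci and He \cite{Yardim25}. For $n$ identical agents with Lipschitz monotone mean-field payoffs, their regularized bandit algorithm reaches mixed strategies of exploitability $\tilde O(n^{-1/4})$. For twice continuously differentiable payoffs and bounded noise, we obtain average regret $O(n^{-1/2})$ in pure actions. Theorem~\ref{Th:Monotone} also needs no symmetry among the agents. Our time bound is a polynomial of much higher degree than theirs. Approximate pure equilibria exist in all games of sufficiently small influence \cite{AzrieliShmaya13}; our concern is whether the automata find them.

\subsection{Objective}

We seek a description of the automata that remains valid when $\epsilon$ and $\lambda$ are fixed and $n$ is arbitrarily large. We then use it to establish approximate equilibrium play without assuming a potential, weak acyclicity, or the existence of a pure Nash equilibrium.

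\section{Convergence Analysis}\label{sec:Analysis}

\subsection{Terminology and notation}

The pair $(\alpha(t),x(t))$ is a Markov chain. Let $\sF_t$ be the history up to time $t$, including trembles and measurements. Define
\[
d_i(t)\df1-x_{i\alpha_i(t)}(t),\qquad \bar d(t)\df\frac1n\sum_i\Exp\,d_i(t).
\]
A state in which every $d_i$ vanishes is a \emph{pure strategy state}.

For $\Phi:\cA\to\mathbb{R}$ and distinct agents $j,k$, let
\begin{align*}
D_j\Phi&\df\max_{\alpha,b}|\Phi(b,\alpha_{-j})-\Phi(\alpha)|,\\
D_{jk}\Phi&\df\max_{\alpha,a,b}|\Phi(a,b,\alpha_{-jk})-\Phi(a,\alpha_{-j})-\Phi(b,\alpha_{-k})+\Phi(\alpha)|,\\
\|\Phi\|&\df n\max_j\Big(D_j\Phi+\sum_{k\ne j}D_{jk}\Phi\Big).
\end{align*}
For a smooth function of the action frequencies, $\|\Phi\|$ stays bounded as $n\to\infty$. The \emph{total influence} in the game $u$ is
\[
L(u)\df\max\Big\{1,\ \max_i\sum_{j\ne i}D_ju_i,\ \max_j\sum_{i\ne j}D_ju_i\Big\}.
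\]

For $w>0$, let $\phi(w)$ be the largest root $s\in[0,1]$ of
\[
s=1-e^{-ws}.
\]
This is the survival probability of a branching process with Poisson offspring of mean $w$. It is positive exactly when $w>1$. Define the generator of a better-reply process on $\cA$ by
\[
\cL\Phi(\alpha)\df\sum_{i}\frac1{m_i}\sum_{b\in\cA_i}\phi\Big(\frac{u_i(b,\alpha_{-i})}{u_i(\alpha)}\Big)\big[\Phi(b,\alpha_{-i})-\Phi(\alpha)\big].
\]

\subsection{Reduction and mean dynamics}

\begin{theorem}[Reduction]\label{Th:Reduction}
There are $c,C>0$, depending only on $U$, with the following property. Suppose that
\begin{equation}\label{eq:Parameters}
0<\eta\le\frac{c}{mL(u)},\qquad \epsilon\le\eta^3,\qquad\lambda\le\epsilon^{14},
\end{equation}
and that every coordinate of every $\nu_\alpha$ has variance at most $\eta$. Put $T\df\lfloor\eta^3/\lambda\rfloor$ and $h\df\lambda T$. Then, for every initial state and every $t\ge\lambda^{-1/2}$,
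\begin{itemize}
\item[(a)] $\bar d(t)\le\eta\epsilon^3$;
\item[(b)] for every $\Phi:\cA\to\mathbb{R}$,
\[
\big|\Exp\Phi(\alpha(t+T))-\Exp\Phi(\alpha(t))-h\,\Exp\cL\Phi(\alpha(t))\big|\le C\eta h\|\Phi\|.
\]
\end{itemize}
From a pure strategy state, both statements hold for all $t\ge0$.
\end{theorem}

No bound is imposed on $n\lambda$, the expected number of trembles per round.

In a \emph{population game}, the agents form a fixed number of populations of $N$ agents each. Members of a population share an action set, and different populations have disjoint action sets. Let $\cA(a)$ be the action set containing $a$, and let $\xi_a(\alpha)$ be the fraction of the corresponding population that plays $a$. The game is \emph{generated by} $F$ if agent $i$ receives $F_{\alpha_i}(\xi(\alpha))$.

\begin{theorem}[Mean dynamics]\label{Th:Mean}
Let $F$ be Lipschitz. There is a constant $C_F$, independent of $N$, $\eta$, $\beta$, $\epsilon$ and $\lambda$, such that the following hold from every pure strategy state and for all $t\ge0$.
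\begin{itemize}
\item[(a)] Let $u$ be generated by $F$ and assume the hypotheses of Theorem~\ref{Th:Reduction}. Then
\[
\Exp|\xi(\alpha(t))-\zeta(\lambda t)|^2\le C_F\,e^{C_F\lambda t}(\eta+1/N),
\]
where $\zeta(0)=\xi(\alpha(0))$ and
\begin{equation}\label{eq:Mean}
\dot\zeta_a=\frac1{|\cA(a)|}\sum_{b\in\cA(a)}\Big[\zeta_b\,\phi\Big(\frac{F_a(\zeta)}{F_b(\zeta)}\Big)-\zeta_a\,\phi\Big(\frac{F_b(\zeta)}{F_a(\zeta)}\Big)\Big].
\end{equation}
\item[(b)] Let $f$ be generated by $F$, use scheme (N), and assume (\ref{eq:Parameters}) with $\eta=\beta^2$. Then
\[
\Exp|\xi(\alpha(t))-\zeta(2\beta\lambda t)|^2\le C_F\,e^{C_F\beta\lambda t}(\beta+1/N),
\]
where $\zeta$ has the same initial value and follows the Smith dynamic
\[
\dot\zeta_a=\frac1{|\cA(a)|}\sum_{b\in\cA(a)}\big[\zeta_b(F_a(\zeta)-F_b(\zeta))^+-\zeta_a(F_b(\zeta)-F_a(\zeta))^+\big].
\]
\end{itemize}
\end{theorem}

\subsection{Convergence in monotone games}

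Consider any game with payoffs $f_i:\cA\to[0,1]$. Define the gains, the regrets and the average regret by
\[
g_{ib}(\alpha)\df f_i(b,\alpha_{-i})-f_i(\alpha),\qquad R_i\df\max_bg_{ib},\qquad\bar R\df\frac1n\sum_iR_i.
\]
Thus $\bar R(\alpha)=0$ exactly at pure Nash equilibria. Besides $L\df L(f)$, we use
\[
\sigma^2\df\max_j\sum_{i\ne j}(D_jf_i)^2,\qquad M\df\max_j\sum_{i,k:\ i,j,k\text{ distinct}}D_{jk}f_i.
\]
Finally, let $\gamma$ be the least nonnegative number such that
\begin{equation}\label{eq:Monotone}
\sum_{i\ne j}\ \sum_{a\in\cA_i,\,b\in\cA_j}z_{ia}z_{jb}\,f_i(a,b,\alpha_{-ij})\le\gamma\sum_i|z_i|^2
\end{equation}
for all $\alpha$ and all vectors $z_i\in\mathbb{R}^{m_i}$ whose entries sum to zero. The outer sum is over ordered pairs. The left side is the quadratic form of the Jacobian of the expected-payoff map at $\alpha$. Jacobians at mixed profiles are averages of those at pure profiles, so $\gamma=0$ exactly when the mixed extension of the game is \emph{monotone}.

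\begin{theorem}[Approximate pure equilibrium]\label{Th:Monotone}
There is an absolute constant $c>0$ with the following property. Let $0<\delta\le1$, use scheme (E) or (N), and suppose that
\[
0<\beta\le\frac{c\,\delta^3}{m^3(L^2+M)},\qquad\epsilon\le\beta^6,\qquad\lambda\le\epsilon^{14}.
\]
(In scheme (E), $\beta$ is only an auxiliary number.) Put
\[
\delta^*\df\max\{\delta,\ 24m\sigma,\ 128m^{3/2}\gamma\},\qquad t_0\df\Big\lceil\frac{65m^{3/2}}{\beta\lambda\delta}\Big\rceil.
\]
Then the following hold for every initial state.
\begin{itemize}
\item[(a)] $\Exp\bar R(\alpha(t))\le\delta^*$ for all $t\ge t_0$. In particular, $\bar R$ has mean at most $\delta^*$ under every invariant probability measure.
\item[(b)] Suppose also that $\beta\le c\delta/n^2$ and that $D_jf_i\le K/n$ for all $i\ne j$, where $K\ge1$. Then, for all $t\ge2t_0$,
\[
\Exp\max_iR_i(\alpha(t))\le8\sqrt{mK\delta^*\log(en)}.
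\]
\end{itemize}
\end{theorem}

In a \emph{zero-sum network game}, the agents are the vertices of a graph of maximum degree $N$, and $f_i(\alpha)=N^{-1}\sum_{j\sim i}A^{ij}(\alpha_i,\alpha_j)$. Here $A^{ij}$ takes values in $[0,1]$ and $A^{ij}(a,b)+A^{ji}(b,a)=1$. A population game is \emph{contractive} if $\langle F(\xi)-F(\xi'),\xi-\xi'\rangle\le0$ for all $\xi,\xi'$.

\begin{proposition}[Examples and optimality]\label{Pr:Examples}
\begin{itemize}
\item[(a)] A zero-sum network game has $\gamma=M=0$, $L=1$ and $\sigma\le N^{-1/2}$.
\item[(b)] A contractive population game with $F$ of class $C^2$ has $\gamma=O(1/N)$, $\sigma=O(N^{-1/2})$ and $L,M=O(1)$, with constants depending on $F$.
\item[(c)] For every large $N$ there is a zero-sum network game with $2N$ agents, two actions each and $\sigma=N^{-1/2}$, in which $\bar R(\alpha)\ge\sigma/800$ for every $\alpha$.
\end{itemize}
\end{proposition}

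\subsection{Discussion}

In both classes of Proposition~\ref{Pr:Examples}, the expected average regret becomes $\delta+O(N^{-1/2})$ for fixed action sets, with parameters and a waiting time that do not depend on the size of the system. By part (c), no process on pure profiles can improve the order $N^{-1/2}$ throughout the first class. In population games, taking $\delta=N^{-1/2}$ in Theorem~\ref{Th:Monotone}(b) bounds the expected regret of the worst-off agent by $O(N^{-1/4}\sqrt{\log N})$, after a time polynomial in $N$.

Theorem~\ref{Th:Monotone} holds for all sufficiently small $\lambda$. Under scheme (E) it therefore locates the limit distribution $\pi$ of \cite[Theorem~1]{Chasparis17}: the mean of $\bar R$ under $\pi$ is at most $\delta^*$.

As an illustration, match two populations at random in each round to play a constant-sum matrix game, and use scheme (N) with the payoff of that single match. The duality gap of the two frequency vectors equals $2\bar R$. Hence the frequencies become nearly minimax, while by Theorem~\ref{Th:Reduction}(a) almost every agent is almost certain of its action. In matching pennies with $N$ odd, the $2N$-agent game has no pure equilibrium, so it has no potential and is not weakly acyclic. The replicator equation for matching pennies has closed orbits around the equilibrium.

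Theorem~\ref{Th:Mean} is consistent with the classical approximation. The replicator equation describes times of order $1/\epsilon$, and all pure strategy states are at rest under it. Equation (\ref{eq:Mean}) describes the slower motion among these states. Its rest points are exactly the Nash equilibria of $F$. Indeed, $\langle F,\dot\zeta\rangle$ is a positive combination of the nonnegative terms $\zeta_a\phi(F_b/F_a)(F_b-F_a)$. These all vanish only at an equilibrium, and there every flow in (\ref{eq:Mean}) is zero.

The exponents have not been optimized. With the largest parameters allowed, and $m,L,M$ fixed, $t_0$ is of order $\delta^{-256}$. The bound shows polynomial dependence and uniformity in $n$, and is not a guide to tuning.

\section{Technical Derivation}\label{sec:Derivation}

The hypotheses of Theorem~\ref{Th:Reduction} are in force in Sections~\ref{sec:Pure}--\ref{sec:ProofReduction}, with $c$ sufficiently small. In particular, $\epsilon U\le1/4$ and $\eta^3/2\le h\le\eta^3$.

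\subsection{Nearly pure strategies}\label{sec:Pure}

Say that agent $i$ \emph{moves by time $k$} if $\alpha_i(t)\ne\alpha_i(0)$ for some $t\le k$.

\begin{proposition}[Rounding]\label{Pr:Rounding}
Fix an initial state, an agent $i$, and the times and outcomes of all trembles. Start a second process with $x_i(0)$ replaced by $e_{\alpha_i(0)}$. The two can be coupled so that, with probability at least $1-d_i(0)/\epsilon$, their actions and measurements agree forever. On this event the two strategies of agent $i$ always differ by at most $d_i(0)$ in total variation.
\end{proposition}
\begin{proof}
While actions and measurements agree, so do the strategies of the other agents. The difference between the two strategies of agent $i$ is multiplied in each round by $1-\epsilon\hat u_i\le1-\epsilon$. Under a maximal coupling, the first disagreement occurs in round $t+1$ with probability at most $(1-\epsilon)^td_i(0)$. Sum over $t$. \QED
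\end{proof}

A rounded agent does not move before it trembles. Thus, whatever the trembles of the others, an agent who does not tremble moves with probability at most $d_i(0)/\epsilon$. Since $d_i$ does not increase while the action is repeated,
\begin{equation}\label{eq:Persistence}
\bar d(t+k)\le\lambda k+2\bar d(t)/\epsilon.
\end{equation}

We next need to know that few agents hold mixed strategies at any one time. The argument uses the volume that is preserved by the multi-population replicator equation (cf.\ \cite{Hofbauer96}).

\begin{proposition}[Few mixed strategies]\label{Pr:Purity}
For every initial state and all $t\ge\lambda^{-1/2}$, $\bar d(t)\le\eta\epsilon^3$.
\end{proposition}
\begin{proof}
Put $S\df\lfloor\lambda^{-1/2}\rfloor$, so that $S\ge\max\{m,8\}$ and $\lambda\le S^{-2}$. Put $\vartheta\df\epsilon/4$. For a probability vector $x$, define
\[
H(x)\df1-|x|^2=\sum_{a\ne b}x_ax_b,\qquad w(a,x)\df1+\vartheta(x_a-|x|^2).
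\]
Note that $w>0$ and $\sum_ax_aw(a,x)=1$.

\emph{Step 1: a volume inequality.} On the interior of $\Delta(m_i)$, let $\Lambda_i$ be Lebesgue measure in the coordinates $\log(x_a/x_1)$, $a\ge2$. The Jacobian of these coordinates with respect to $(x_a)_{a\ge2}$ is $\prod_{a\ge1}x_a^{-1}$. Hence, for every action $a$,
\[
x_a\,\Lambda_i(dx)=\prod_{b\ne a}\frac{dx_b}{x_b}.
\]
The update with action $a$ and a given measurement multiplies every $x_b$, $b\ne a$, by the same constant. It is injective, and it carries the displayed measure to the restriction of that measure to the image.

Let $\Lambda\df\prod_i\Lambda_i$, and write $x^+$ for the update of the profile $x$ under $(\alpha,\hat u)$. For $\varphi\ge0$, define
\[
Q\varphi(x)\df\sum_\alpha\int\nu_\alpha(d\hat u)\,\varphi(x^+)\prod_ix_{i\alpha_i}w(\alpha_i,x_i^+).
\]
Changing variables for each fixed $(\alpha,\hat u)$ gives
\begin{equation}\label{eq:Volume}
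\int Q\varphi\,d\Lambda\le\int\varphi(x)\sum_\alpha\prod_ix_{i\alpha_i}w(\alpha_i,x_i)\,\Lambda(dx)=\int\varphi\,d\Lambda.
\end{equation}

\emph{Step 2: an auxiliary strategy profile.} Mix $x_i(0)$ with the uniform vector, giving the latter weight $1/S$. Add independent uniform variables on $[0,1/S]$ to the logarithmic coordinates of the result, and call the new point $\tilde x_i(0)$. Then $\tilde x(0)$ has density at most $S^{mn}$ with respect to $\Lambda$. Update $\tilde x$ with the actions and measurements of the true process; it has no effect on play. For $t\le S$,
\begin{equation}\label{eq:Shadow}
\tilde x_i(t)\ge(1-2/S)\,x_i(t),\qquad \tilde x_{ia}(t)\ge\frac{(3/4)^t}{2mS}\ge e^{-S}.
\end{equation}
These bounds hold at time $0$ and follow by induction from the update rule.

Let $y_i(t)$ be the law of $\alpha_i(t+1)$ given the past, that is, the mixture of $x_i(t)$ and the uniform vector with weights $1-\lambda$ and $\lambda$. Define
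\[
G\df\prod_{t=1}^S\prod_i\frac{\tilde x_{i\alpha_i(t)}(t-1)}{y_{i\alpha_i(t)}(t-1)}\;w(\alpha_i(t),\tilde x_i(t)).
\]
Successive conditioning gives $\Exp[G\varphi(\tilde x(S))\mid\tilde x(0)]=Q^S\varphi(\tilde x(0))$. Take for $\varphi$ the indicator that all coordinates are at least $e^{-S}$. Then $\varphi(\tilde x(S))=1$ and $\int\varphi\,d\Lambda\le(2S)^{mn}$. By (\ref{eq:Volume}) and Jensen's inequality,
\begin{equation}\label{eq:Upper}
\Exp\log G\le mn\log(2S^2).
\end{equation}

\emph{Step 3: a lower bound.} The logarithm of each fraction in $G$ has conditional mean $-\mathrm{KL}(y_i\,|\,\tilde x_i)$, where KL is relative entropy. By convexity and (\ref{eq:Shadow}),
\[
\mathrm{KL}(y_i\,|\,\tilde x_i)\le-\log(1-2/S)+\lambda S\le4/S.
\]
For the factors $w$, consider one update $x^+=x+\epsilon\hat uv$, where $v=e_a-x$. Put $Y\df x_a^+-|x^+|^2=(1-\epsilon\hat u)\langle x^+,v\rangle$. Then $|Y|\le\min\{1,|v|\}$ and
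\[
Y+\tfrac12(|x^+|^2-|x|^2)=\langle x,v\rangle+\epsilon\hat u(1-\epsilon\hat u/2)|v|^2\ge\langle x,v\rangle+2\vartheta|v|^2.
\]
Since $\log(1+\vartheta Y)\ge\vartheta Y-\vartheta^2Y^2$, it follows that
\[
\log w(a,x^+)+\tfrac\vartheta2(|x^+|^2-|x|^2)\ge\vartheta\langle x,v\rangle+\vartheta^2|v|^2.
\]
The right side does not involve $\hat u$ and is at most $1$ in absolute value. Its mean is $\vartheta^2H(x)$ when $a$ has law $x$. Apply this with $x=\tilde x_i(t)$. By (\ref{eq:Shadow}), $|y_i-\tilde x_i|_1\le6/S$ and $H(\tilde x_i)\ge H(x_i)/2$. The squared norms telescope in $t$, so (\ref{eq:Upper}) yields
\[
\frac{\epsilon^2}{32}\sum_{t=0}^{S-1}\frac1n\sum_i\Exp H(x_i(t))\le m\log(2S^2)+11.
\]

\emph{Step 4: conclusion.} Since $d_i(t+1)\le1-x_{i\alpha_i(t+1)}(t)$, we have $\Exp d_i(t+1)\le\Exp H(x_i(t))+\lambda$. Hence some $t\in\{1,\dots,S\}$ has $\bar d(t)\le Cm\log S/(\epsilon^2S)$. By (\ref{eq:Persistence}) and (\ref{eq:Parameters}),
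\[
\bar d(S)\le\frac{Cm\log S}{\epsilon^3S}\le Cm\epsilon^4\log(1/\epsilon)\le Cm\eta^2\epsilon^3\le\eta\epsilon^3.
\]
The initial state was arbitrary, so the Markov property gives the same bound at every later time. \QED
\end{proof}

\subsection{The outcome of a tremble}

The next proposition follows one agent for $T$ rounds, during which any number of other agents may tremble and switch.

\begin{proposition}[Switching probabilities]\label{Pr:Switch}
From any deterministic initial state $(\alpha,x)$, and for every agent $i$,
\begin{multline*}
\sum_{b\ne\alpha_i}\Big|\Prob[\alpha_i(T)=b]-\frac h{m_i}\phi\Big(\frac{u_i(b,\alpha_{-i})}{u_i(\alpha)}\Big)\Big|\\
\le C\eta h+\frac C{\epsilon^2}\Big(d_i(0)+\Exp d_i(T)+\eta\sum_{j\ne i}D_ju_i\;d_j(0)\Big).
\end{multline*}
\end{proposition}
\begin{proof}
Write $a=\alpha_i$. By Proposition~\ref{Pr:Rounding}, replacing $x_i$ by $e_a$ changes both the left side and $\Exp d_i(T)$ by at most $2d_i(0)/\epsilon$. It therefore suffices to treat $x_i=e_a$ and to prove the bound with $\epsilon^{-1}$ in place of $\epsilon^{-2}$.

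Agent $i$ trembles more than once in the $T$ rounds with probability at most $h^2$. If it does not tremble, or trembles once and draws $a$, it does not move. Now condition on exactly one tremble of agent $i$, at time $t_1$ and to $b\ne a$. Denote the conditional law by $\hP$. The trembles of the other agents keep their original law. Put
\[
u\df u_i(\alpha),\qquad v\df u_i(b,\alpha_{-i}),\qquad s\df\phi(v/u),\qquad X_t\df x_{ib}(t).
\]
Up to time $T$, agent $i$ uses only $a$ and $b$.

\emph{Step 1: the other agents.} Let $Z$ be the sum of $D_ju_i$ over the agents $j\ne i$ who move by time $T$. By Proposition~\ref{Pr:Rounding},
\begin{equation}\label{eq:Chi}
\chi\df\frac{\hE Z}\eta\le\frac1\eta\sum_{j\ne i}D_ju_i\Big(h+\frac{d_j(0)}\epsilon\Big)\le\eta+\frac1{\eta\epsilon}\sum_{j\ne i}D_ju_i\;d_j(0).
\end{equation}
Let $\theta$ be the first $t\in[t_1,T)$ with $\hE[Z\mid\sF_t]>\eta$, and let $\theta=T$ if there is none. Doob's maximal inequality gives $\hP[\theta<T]\le\chi$.

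\emph{Step 2: exponential test functions.} For $0<p\le2$ and $t_1\le t<\theta$, we claim that
\begin{equation}\label{eq:Drift}
\hE\big[e^{-p(X_{t+1}-X_t)/\epsilon}\mid\sF_t\big]=1+pX_t(1-X_t)\big[B(p,X_t)+O(\eta)\big],
\end{equation}
where
\[
B(p,X)\df\int_0^ue^{pXr}\,dr-\int_0^ve^{-p(1-X)r}\,dr.
\]
With probability $X=X_t$ the agent plays $b$, and the exponential on the left equals $1-p(1-X)\int_0^{\hat u_i}e^{-p(1-X)r}dr$. Otherwise it plays $a$, and the exponential equals $1+pX\int_0^{\hat u_i}e^{pXr}dr$. Both integrals have bounded first and second derivatives in their upper limit. Replacing $\hat u_i$ by its mean given the profile thus costs $O(\eta)$, by the variance bound. Given $\sF_t$, the actions of the others are independent of that of agent $i$. Replacing them by $\alpha_{-i}$ costs $O(\hE[Z\mid\sF_t])=O(\eta)$. This proves (\ref{eq:Drift}). Since $X_{t_1}=\epsilon\hat u_i(t_1)$, the same two replacements give
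\begin{equation}\label{eq:Initial}
\hE e^{-pX_{t_1}/\epsilon}=e^{-pv}+O(\eta+\chi).
\end{equation}

We have $B(p,X)=B(p,0)+O(pX)$. So there is $C_1\ge1$ such that the bracket in (\ref{eq:Drift}) is within $C_1\eta$ of $B(p,0)$ whenever $pX_t\le2\eta$. On $[0,2]$, the function $B(\cdot,0)$ has derivative at least $\int_0^1re^{-2r}dr>1/8$.

Put $p^*\df s/u\le1$, so that $1-e^{-p^*v}=s$. If $v>u$, then $B(p^*,0)=0$. If $v\le u$, then $p^*=0$ and $B(0,0)=u-v\ge0$. Put $p_\pm\df p^*\pm8C_1\eta$, and note that $\eta\le p_+\le2$. Let $\tau$ be the first $t\in[t_1,T]$ with $X_t>\eta$, or $\infty$ if there is none. We will use $e^{-\eta^2/\epsilon}\le\eta$.

\emph{Step 3: upper bound.} Since $B(p_+,0)\ge C_1\eta$, the process $1-e^{-p_+X_t/\epsilon}$ is a nonnegative supermartingale from $t_1$ until $\tau\wedge\theta$. Its initial mean is $s+O(\eta+\chi)$ by (\ref{eq:Initial}). On $\{\tau\le\theta\}$ its final value is at least $1-\eta$. If $\alpha_i(T)=b$, then $\tau\le\theta$, or $\theta<T$, or $d_i(T)\ge1-\eta$. Therefore
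\[
\hP[\alpha_i(T)=b]\le s+C(\eta+\chi)+2\hE d_i(T).
\]

\emph{Step 4: lower bound.} We show that
\[
\hP[\alpha_i(T)=b]\ge s-C(\eta+\chi)-\hE d_i(T)/\epsilon.
\]
If $p_-<\eta$, then $s=O(\eta)$ and there is nothing to prove. Otherwise $B(\eta,0)\le B(p_-,0)\le-C_1\eta$. Hence $e^{-p_-X_t/\epsilon}$ is a supermartingale until $\tau\wedge\theta$, and $e^{-\eta X_t/\epsilon}$ is one until $\theta$. By optional stopping,
\begin{align*}
\hE e^{-p_-X_\theta/\epsilon}&\le\hE e^{-p_-X_{\tau\wedge\theta}/\epsilon}+\hE\big[e^{-\eta X_\theta/\epsilon};\,\tau\le\theta\big]\\
&\le\hE e^{-p_-X_{t_1}/\epsilon}+e^{-\eta^2/\epsilon}\le1-s+C(\eta+\chi).
\end{align*}
On $\{\theta=T,\ \alpha_i(T)=a\}$ we have $X_\theta=d_i(T)$, so $e^{-p_-X_\theta/\epsilon}\ge1-d_i(T)/\epsilon$. The lower bound follows.

\emph{Step 5: summation.} The conditioning events for the different pairs $(t_1,b)$ are disjoint, and each has probability $\lambda(1-\lambda)^{T-1}/m_i$. For a fixed $b$, these probabilities sum to $(h+O(h^2))/m_i$. Multiply the bounds of Steps 3 and 4 by them, sum, and use (\ref{eq:Chi}) and $h\le\eta^3$. \QED
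\end{proof}

\subsection{Proof of Theorem~\ref{Th:Reduction}}\label{sec:ProofReduction}

Part (a) is Proposition~\ref{Pr:Purity}. From a pure strategy state it also holds for $t\le\lambda^{-1/2}$, because then $\bar d(t)\le\lambda t\le\epsilon^7$.

For (b), write $\alpha=\alpha(t)$ and $\alpha'=\alpha(t+T)$, and let $I_j$ be the indicator of $\alpha'_j\ne\alpha_j$. Changing the coordinates one at a time gives
\[
\Big|\Phi(\alpha')-\Phi(\alpha)-\sum_j\big[\Phi(\alpha_j',\alpha_{-j})-\Phi(\alpha)\big]\Big|\le\sum_{j<k}D_{jk}\Phi\;I_jI_k.
\]
If $I_jI_k=1$, then both agents trembled in these $T$ rounds, or one moved without trembling. Thus $\Exp I_jI_k\le h^2+\Exp[d_j(t)+d_k(t)]/\epsilon$. The right side therefore has mean at most $\|\Phi\|(h^2+\bar d(t)/\epsilon)$.

Apply Proposition~\ref{Pr:Switch} conditionally on $\sF_t$, and use $D_j\Phi\le\|\Phi\|/n$. The mean of the sum on the left differs from $h\Exp\cL\Phi(\alpha)$ by at most
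\[
C\|\Phi\|\Big(\eta h+\epsilon^{-2}\big[(1+\eta L(u))\bar d(t)+\bar d(t+T)\big]\Big).
\]
By (a) and $\epsilon\le2h$, both errors are at most $C\eta h\|\Phi\|$. \QED

\subsection{The two reinforcement schemes}

For a function $\rho$ of the gain, define
\[
q_{ib}\df\frac{\rho(g_{ib})}{m_i},\qquad\cL_\rho\Phi(\alpha)\df\sum_{i,b}q_{ib}(\alpha)\big[\Phi(b,\alpha_{-i})-\Phi(\alpha)\big].
\]
In scheme (E), take $\rho(g)=\phi(e^g)/2$ and $\kappa=2h$. In scheme (N), take $\rho(g)=g^+$ and $\kappa=2\beta h$.

\begin{proposition}[Rates as functions of the gain]\label{Pr:Schemes}
\begin{itemize}
\item[(a)] The function $\phi$ is Lipschitz. In both schemes, $\rho$ is nondecreasing and $1$-Lipschitz, vanishes on $(-\infty,0]$, and satisfies $\rho(g)\ge g/4$ on $[0,1]$.
\item[(b)] If (\ref{eq:Parameters}) holds with $\eta=\beta^2$, then at the times covered by Theorem~\ref{Th:Reduction},
\[
\big|\Exp\Phi(\alpha(t+T))-\Exp\Phi(\alpha(t))-\kappa\,\Exp\cL_\rho\Phi(\alpha(t))\big|\le C\beta\kappa\|\Phi\|,
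\]
with an absolute constant $C$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) For $w>1$, the number $s=\phi(w)$ is determined by
\[
w=-\frac{\log(1-s)}s=\sum_{k\ge0}\frac{s^k}{k+1}.
\]
Comparison of coefficients gives $dw/ds\ge w/2$ and $w\le1/(1-s)$. The first inequality shows that $\phi(w)$ and $\phi(e^g)$ are nondecreasing and $2$-Lipschitz. The second gives $\phi(e^g)\ge1-e^{-g}\ge g/2$ on $[0,1]$.

(b) In scheme (E), $\cL=2\cL_\rho$. In scheme (N), the measurements have variance at most $\beta^2$, and the series gives $\phi(w)=2(w-1)^++O((w-1)^2)$ near $w=1$. The ratio of utilities is $1+\beta g_{ib}+O(\beta^2)$, so $|\cL\Phi-2\beta\cL_\rho\Phi|\le C\beta^2\|\Phi\|$. In both cases the claim follows from Theorem~\ref{Th:Reduction} with $U=3$. \QED
\end{proof}

\subsection{Proof of Theorem~\ref{Th:Mean}}

Constants in this proof may depend on $F$. Let $\Gamma$ be the vector field in (\ref{eq:Mean}). It is Lipschitz, and its flow preserves the product of simplices. For a point $\zeta$ of that product, put $\Phi(\alpha)=|\xi(\alpha)-\zeta|^2$. Then $D_j\Phi=O(1/N)$ and $D_{jk}\Phi=O(1/N^2)$, so $\|\Phi\|=O(1)$. A switch from $a$ to $b$ changes $\xi$ by $(e_b-e_a)/N$, and its ratio of utilities is $F_b(\xi)/F_a(\xi)+O(1/N)$. Hence
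\[
\cL\Phi=2\langle\xi-\zeta,\Gamma(\xi)\rangle+O(1/N).
\]

Fix $0\le t'<T$. Let $\xi_k=\xi(\alpha(t'+kT))$, $\zeta_k=\zeta(\lambda t'+kh)$ and $E_k=\Exp|\xi_k-\zeta_k|^2$. Only agents who have trembled can move by time $t'$, so $E_0=O(h)$. Apply Theorem~\ref{Th:Reduction} to the function $\Phi$ centered at $\zeta_{k+1}=\zeta_k+h\Gamma(\zeta_k)+O(h^2)$. This gives
\begin{align*}
E_{k+1}&=E_k+2h\,\Exp\langle\xi_k-\zeta_k,\Gamma(\xi_k)-\Gamma(\zeta_k)\rangle+O\big(h(\eta+1/N)\big)\\
&\le(1+Ch)E_k+Ch(\eta+1/N).
\end{align*}
Iteration proves (a). For (b), use Proposition~\ref{Pr:Schemes}(b) and the Smith vector field in the same argument, with $\kappa$, $\beta$ and $2\beta\lambda$ in place of $h$, $\eta$ and $\lambda$. \QED

\subsection{A Lyapunov function on pure profiles}

With $\rho$ as in either scheme, define
\[
\psi(g)\df2\int_0^g\rho(r)\,dr,\qquad V_i\df\frac1{m_i}\sum_b\psi(g_{ib}),\qquad V\df\frac1n\sum_iV_i.
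\]
By Proposition~\ref{Pr:Schemes}(a), $\psi$ vanishes for $g\le0$, and on $[0,1]$
\[
g^2/4\le\psi(g)\le g^2,\qquad\rho(g)^2\le\psi(g)\le2g\rho(g).
\]
Consequently,
\begin{equation}\label{eq:Compare}
\frac{R_i^2}{4m}\le V_i\le R_i^2\le1,\qquad\bar R\le2\sqrt{mV}.
\end{equation}

\begin{proposition}[Dissipation]\label{Pr:Lyapunov}
In every game with payoffs in $[0,1]$,
\begin{itemize}
\item[(a)] $\cL_\rho V\le-V^{3/2}/(8m)+2\gamma V+4\sigma^2V^{1/2}$;
\item[(b)] $\|V\|\le29L^2+12M$.
\end{itemize}
\end{proposition}

The three terms in (a) come from the gain of the agent who switches, its first-order effect on the others, and its second-order effect on them.

\begin{proof}
(a) Fix $\alpha$, write $\ell_{ij}=D_jf_i$ for $i\ne j$, and put $z_j\df\sum_bq_{jb}(e_b-e_{\alpha_j})$. At most $m_j-1$ of the $q_{jb}$ are nonzero, so
\begin{equation}\label{eq:Velocity}
\Big(\sum_bq_{jb}\Big)^2\le|z_j|^2\le m_j\sum_bq_{jb}^2\le V_j.
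\end{equation}

Suppose that agent $j$ switches to an action $b$ with $g_{jb}>0$. All its gains fall by $g_{jb}$, so no term of $V_j$ increases. The term of a best reply falls by
\[
\frac{\psi(R_j)-\psi(R_j-g_{jb})}{m_j}\ge\frac{R_j^2-(R_j-g_{jb})^2}{4m}\ge\frac{R_jg_{jb}}{4m}.
\]
Since $\sum_bq_{jb}g_{jb}\ge V_j/2$, the switches of agent $j$ contribute at most $-R_jV_j/(8m)\le-V_j^{3/2}/(8m)$ to $\cL_\rho V_j$.

For $i\ne j$, the same switch changes $g_{ia}$ by
\[
\omega_{ia}^{jb}\df f_i(a,b,\alpha_{-ij})-f_i(b,\alpha_{-j})-f_i(a,\alpha_{-i})+f_i(\alpha),\qquad|\omega_{ia}^{jb}|\le2\ell_{ij}.
\]
As $\psi(g+\omega)\le\psi(g)+2\rho(g)\omega+\omega^2$, the change in $V_i$ is at most $2\sum_aq_{ia}\omega_{ia}^{jb}+4\ell_{ij}^2$. By the definition of $z_i$ and $z_j$,
\[
\sum_{a,b}q_{ia}q_{jb}\,\omega_{ia}^{jb}=\sum_{a,b}z_{ia}z_{jb}\,f_i(a,b,\alpha_{-ij}).
\]
Summing, and using (\ref{eq:Monotone}) and (\ref{eq:Velocity}), we obtain
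\[
\cL_\rho V\le\frac1n\sum_j\Big(-\frac{V_j^{3/2}}{8m}+2\gamma V_j+4\sigma^2V_j^{1/2}\Big).
\]
Jensen's inequality gives (a).

(b) The derivative $\psi'$ is $2$-Lipschitz and $|\psi'(g)|\le2|g|$. For distinct $i,j,k$, this gives
\begin{gather*}
D_iV_i\le1,\qquad D_jV_i\le4\ell_{ij},\qquad D_{ij}V_i\le8\ell_{ij},\\
D_{jk}V_i\le8\ell_{ij}\ell_{ik}+12D_{jk}f_i.
\end{gather*}
For the last bound, write the four values of a gain as $g$, $g+r$, $g+r'$ and $g+r+r'+r''$. Here $|r|\le2\ell_{ij}$, $|r'|\le2\ell_{ik}$ and $|r''|\le2D_{jk}f_i$. Since $|g+r+r'|\le3$, dropping $r''$ changes $\psi$ by at most $6|r''|$. The remaining second difference is at most $2|rr'|$. Summing these bounds gives $\|V\|\le1+20L+8L^2+12M$. \QED
\end{proof}

\subsection{Proof of Theorem~\ref{Th:Monotone}}

In both schemes $L(u)\le3L$, so (\ref{eq:Parameters}) holds with $\eta=\beta^2$ when $c$ is small. Also $2\beta\lambda T\le\kappa\le1$.

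(a) Put $\varrho\df\delta^*/(2\sqrt m)$. By (\ref{eq:Compare}), it suffices to show that $\Exp V(\alpha(t))\le\varrho^2$, and we may assume $\varrho<1$. Write $t=t'+kT$ with $\lambda^{-1/2}\le t'<\lambda^{-1/2}+T$, and let $W_l\df\Exp V(\alpha(t'+lT))\in[0,1]$. Propositions~\ref{Pr:Schemes} and~\ref{Pr:Lyapunov} and Jensen's inequality give $W_{l+1}\le\Psi(W_l)$, where
\[
\Psi(W)\df W+\kappa\Big(-\frac{W^{3/2}}{8m}+2\gamma W+4\sigma^2W^{1/2}+C\beta(L^2+M)\Big).
\]
We have $\varrho\ge64m\gamma$, $\varrho\ge12\sqrt m\,\sigma$ and $\varrho\ge\delta/(2\sqrt m)$. So, for $W\ge\varrho^2$ and small $c$, each of the last three terms in the parentheses is at most $W^{3/2}/(32m)$. Thus
\[
\Psi(W)\le W-\frac{\kappa W^{3/2}}{32m}\qquad\text{for }W\ge\varrho^2.
\]
Since $\Psi$ is increasing on $[0,1]$, the sequence stays in $[0,\varrho^2]$ once it enters that interval. While it is outside, $W_l^{-1/2}$ increases by at least $\kappa/(64m)$ per step. Hence $W_k\le\varrho^2$ whenever $k\kappa\ge64m/\varrho$. For $t\ge t_0$, using $t'\le1/\lambda$,
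\[
k\kappa\ge2\beta\lambda(t-t')\ge128m^{3/2}/\delta\ge64m/\varrho.
\]
The bound is uniform in the initial state, so it can be integrated against any invariant probability measure.

(b) We may assume $mK\delta^*\le1$. Define
\[
\theta\df4\sqrt{\frac{mK\delta^*}{\log(en)}},\qquad\Phi\df\theta\log\sum_ie^{R_i/\theta},\qquad w_j\df e^{(R_j-\Phi)/\theta}.
\]
Then $\Phi\ge\max_iR_i$ and $0\le\Phi-\theta\log n\le1$, so $\|\Phi\|\le2n^2$. When agent $j$ switches to $b$ with $g_{jb}>0$, its regret falls by $g_{jb}$ and every other regret rises by at most $2K/n$. The change in $\Phi$ is therefore at most $2K/n-\theta w_j(1-e^{-g_{jb}/\theta})$.

Agent $j$ switches at total rate at most $R_j$, and to a best reply at rate at least $R_j/(4m)$. Moreover, $R(1-e^{-R/\theta})\ge R-\theta$, and
\[
\sum_jw_jR_j=\Phi+\theta\sum_jw_j\log w_j\ge\Phi-\theta\log n.
\]
It follows that
\[
\cL_\rho\Phi\le2K\bar R-\frac\theta{4m}\big(\Phi-\theta\log(en)\big).
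\]
For $t\ge2t_0$, write $t=t'+kT$ with $t_0\le t'<t_0+T$, so that $k\kappa\ge1/\delta$. Put $Y_l\df\Exp\Phi(\alpha(t'+lT))-\theta\log(en)$. The extra condition on $\beta$ makes the error in Proposition~\ref{Pr:Schemes}(b) at most $\kappa\delta$. By part (a),
\[
Y_{l+1}\le\Big(1-\frac{\kappa\theta}{4m}\Big)Y_l+3\kappa K\delta^*,\qquad Y_0\le1.
\]
Hence
\[
Y_k\le\frac{4m}{k\kappa\theta}+\frac{12mK\delta^*}\theta\le\frac{16mK\delta^*}\theta=\theta\log(en).
\]
So $\Exp\Phi(\alpha(t))\le2\theta\log(en)$, which is the stated bound. \QED

\subsection{Proof of Proposition~\ref{Pr:Examples}}

(a) We have $D_jf_i\le1/N$ for neighbors and $D_jf_i=0$ for other $j\ne i$. Each $f_i$ is additive over the other agents, so $M=0$. In (\ref{eq:Monotone}), terms that do not depend on $b$ vanish, because the entries of $z_j$ sum to zero. The two terms of an edge add up to $N^{-1}\sum_{a,b}z_{ia}z_{jb}=0$.

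(b) For distinct $i,j,k$ we have $D_jf_i=O(1/N)$ and $D_{jk}f_i=O(1/N^2)$, which bounds $L$, $M$ and $\sigma$. Regard each $z_i$ as a tangent vector to the space of frequencies, and let $F'$ be the Jacobian of $F$ at $\xi(\alpha)$. By Taylor's formula,
\[
\sum_{a,b}z_{ia}z_{jb}\,f_i(a,b,\alpha_{-ij})=\frac1N\langle z_i,F'z_j\rangle+O\big(N^{-2}|z_i||z_j|\big).
\]
Summed over all pairs, including $i=j$, the main terms are nonpositive by contractivity. The diagonal terms and the remainders total $O(1/N)\sum_i|z_i|^2$.

(c) Take the complete bipartite graph with $N$ agents on each side. Let $a,b\in\{\pm1\}^N$ be the actions of the two sides, and let $J$ be an $N\times N$ matrix of signs. Give agent $i$ on the left the payoff $\frac12+a_i(Jb)_i/(2N)$, and agent $j$ on the right the payoff $\frac12-b_j(J^{\mathrm T}a)_j/(2N)$. Then $\sigma=N^{-1/2}$ and
\[
\bar R=\frac{|Jb|_1+|J^{\mathrm T}a|_1}{4N^2}.
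\]
Choose the entries of $J$ independently and uniformly. For fixed $b$ the entries of $Jb$ are independent. By the central limit theorem, for large $N$ each has absolute value below $\sqrt N/100$ with probability at most $1/100$. The probability that, for some $b$, at least half of the entries are this small is at most $2^N\cdot2^N\cdot10^{-N}<1$. Hence some $J$ has $|Jb|_1\ge N^{3/2}/200$ for every $b$. \QED

\section{Conclusions \& Future Work}\label{sec:Conclusions}

With a small step-size and rare trembles, perturbed learning automata act as a better-reply process with explicit rates, and under bounded total influence this description is uniform in the number of agents. With exponentiated or shifted payoffs, it yields approximate pure equilibrium play in monotone games of small individual influence. In large populations, the mixed equilibria that individual automata cannot sustain reappear as frequencies of pure actions.

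Three questions remain open. The condition $\lambda\le\epsilon^{14}$ is unlikely to be sharp, and we have not treated the range in which $\lambda$ is comparable to $\epsilon$. We do not know the true dependence of the convergence time on $\delta$. Finally, our Lyapunov function requires switching rates that depend on the gain alone, which is why schemes (E) and (N) are used. We do not know whether (\ref{eq:Mean}) converges in every contractive game with positive payoffs when these are left untransformed.

\end{document}
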